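\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{geometry}
\usepackage{microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=cyan,citecolor=cyan]{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt,topsep=4pt}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Paying for a Sovereign Benchmark}\\[0.3em]
\textbf{The Limits of Side Payments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

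\begin{document}
\maketitle

\begin{abstract}
When common use of a government claim creates surplus, can its users secure that surplus by paying one another? We study institutions with supermodular surplus that adopt simultaneously. They may use any mechanism that never runs a deficit and lets each stay out after seeing its information. Apart from a boundary case, the answer depends on the sign of the largest weighted potential of the surplus. If it is positive, a weighted Shapley rule sustains a profitable network with probability near one, in some equilibrium, under every small perturbation of complete information. If it is negative, there is an arbitrarily small perturbation under which nobody adopts in any equilibrium of any such mechanism. In the sovereign-benchmark model of Dong and Wu (2026), with a single-peaked cost density, the result gives a quality threshold. Side payments protect the efficient network above it and no network below it. In large markets the threshold lies between $4/\pi$ and $2$ times the quality at which a network becomes efficient, and both constants are sharp. The same threshold arises when quality is uniformly distributed and observed with vanishing extreme-value noise.
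\end{abstract}

\newpage
\section{Introduction}
\label{sec:introduction}

A government bond becomes a benchmark when many institutions maintain the capacity to trade it, finance it, and accept it as collateral. Each bears its own cost of that capacity, and each makes the bond more useful to the rest. \citet{DongWu2026} show that this externality leaves a wide gap between what is efficient and what institutions achieve. In their model, noisy individual revisions select a functioning network only when the quality of the claim exceeds twice the level at which a network creates surplus. They close the gap with a transfer paid for by outside taxpayers.

That analysis leaves open whether the taxpayers are needed. Dealers and banks write contracts, own market utilities, and negotiate fees. Institutions that gain most from a benchmark could pay others to join. Optimistic institutions could insure pessimistic ones against a thin market. If the network creates surplus, the argument of \citet{Coase1960} suggests that some such agreement should support it. Under complete information this is correct, because the surplus can be divided so that every member gains. We ask whether it remains correct when institutions have slight doubts about one another.

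We allow a large class of agreements. A \emph{private arrangement} may use arbitrary messages, menus, side bets, and unbounded payments. It may be designed with full knowledge of the information structure, and its designer may choose the equilibrium. There are three restrictions. Payments cannot exceed receipts in any state. An institution can decline to take part after seeing its information. Finally, each institution makes its own adoption decision before it observes the decisions or messages of the others. We perturb complete information by introducing a small probability that some institution is unable to adopt, together with private signals about that event.

The first result determines, for any supermodular surplus and apart from a boundary case, when some private arrangement withstands these perturbations. Imagine that members leave a network at independent exponential times, and add up the expected surplus earned until the last one has left. We call this the run-off value. If some choice of exit rates makes it positive, the weighted Shapley rule with those rates as weights protects a profitable network under every small perturbation. If every choice makes it negative, there is an arbitrarily small perturbation under which no institution adopts, whatever the arrangement and whatever the equilibrium. One simple rule thus works for all nearby information structures, or one nearby information structure defeats all rules.

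We next apply this result to the finite market of \citet{DongWu2026}. With their single-peaked cost density, the outcome is all or nothing. Above a quality threshold, a fixed division of each bilateral gain protects the surplus-maximizing network. Below it, no arrangement protects any network.

We then locate the threshold in a large market. It is strictly below the selection threshold without transfers, so side payments always help. It is at least $4/\pi$ times the efficiency threshold, so they never close the gap. Neither bound can be improved over the admissible cost distributions. In the intervening range of quality, a surplus proportional to the size of the market is available and an arbitrarily small perturbation removes all of it.

The conclusion does not depend on institutions that are unable to adopt. Suppose instead that quality is uniformly distributed and that each institution observes it with a small extreme-value error. The same threshold then separates efficiency from failure, even when payments can depend on true quality.

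Finally, we translate the threshold into debt supply. When quality first rises and then falls with debt, there is a corridor of debt levels in which users can support the benchmark themselves. On both sides of it lie debt levels at which the benchmark is valuable but cannot be protected without outside funds or a committed guarantor.

\paragraph{Related literature.}
The fragility of coordination under small doubts goes back to \citet{Rubinstein1989} and \citet{CarlssonVanDamme1993}. \citet{HeKrishnamurthyMilbradt2019} use it to determine which sovereign bond is safe. Our perturbations are a version of those in \citet{KajiiMorris1997}. \citet{Ui2001} shows that a unique potential maximizer survives perturbations with committed types. \citet{MorrisUi2005} and \citet{FrankelMorrisPauzner2003} give related sufficient conditions, and \citet{HoshinoUi2026} show that Ui's conclusion can fail under more general perturbations. The closest converse is that of \citet{OyamaTakahashi2020}: in generic binary-action supermodular games, only monotone potential maximizers are robust. \citet{MorrisOyamaTakahashi2024} develop the associated information design problem. In these converse results the game is fixed, and contagion relies on its strategic complementarities. Here the game is chosen after the information structure. It can have any action sets and need not be supermodular.

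The sharing rules we use are the weighted Shapley values \citep{KalaiSamet1987}. Their potential is due to \citet{HartMasColell1989}, its integral form builds on \citet{Owen1972}, and the link to participation games is in \citet{MondererShapley1996}. The positive half of our first theorem combines these tools with Ui's argument. The main contribution is the negative half, which shows that no private arrangement extends the range in which these rules succeed, apart from its boundary.

That half is an impossibility theorem in the tradition of \citet{MyersonSatterthwaite1983} and \citet{MailathPostlewaite1990}. Their results rest on substantial, independent private information about values. Correlated information often removes such obstacles \citep{CremerMcLean1988,KosenokSeverinov2008}. Our signals are correlated, and payoffs are the original ones with probability arbitrarily close to one. The nearest method is that of \citet{BrooksDu2023,BrooksDu2024}, who bound the performance of all mechanisms by summing local incentive constraints under a worst-case signal distribution. Lemma~\ref{lem:accounting} uses their idea of choosing that distribution so that balanced transfers cancel. They study a collective decision with uncertain values. We study separate adoption decisions with known values, and obtain an exact boundary by showing that cutoff strategies are the most favorable case (Lemma~\ref{lem:cutoff}).

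Work on contracting for coordination usually has a principal who funds or designs a specified class of offers. Examples are \citet{Segal2003}, \citet{SakovicsSteiner2012}, \citet{HalacKremerWinter2020}, and \citet{Chan2025}. \citet{LuoYang2023} design securities for investors who play a global game. \citet{DybvigSpatt1983} and \citet{ShenZou2018} show that a government can remove coordination failure at little or no expected cost. Our results identify when the participants cannot reproduce such a program on their own, so that a budget breaker in the sense of \citet{Holmstrom1982} is required.

Section~\ref{sec:environment} describes arrangements and information. Section~\ref{sec:general} gives the general characterization. Section~\ref{sec:market} derives the threshold in the benchmark market, and Section~\ref{sec:policy} turns to debt and public support. Appendix~\ref{app:proofs} contains the proofs.

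\section{Environment}
\label{sec:environment}

\paragraph{Institutions and surplus.}
The set of institutions is $N=\{1,\ldots,n\}$, with $n\geq2$. If the set $S$ adopts, total benefits net of costs are $v(S)$. A set is \emph{efficient} if it maximizes $v$.

\begin{assumption}[Supermodular surplus]
\label{ass:surplus}
$v(\varnothing)=0$, and $v(S\cup T)+v(S\cap T)\geq v(S)+v(T)$ for all $S,T\subseteq N$.
\end{assumption}

An institution therefore adds more to a larger network. The assumption covers nonnegative bilateral gains on any graph of counterparties, with arbitrary individual costs.

\paragraph{Information.}
An information structure is a common prior over a state $\omega$ and private signals $y_1,\ldots,y_n$. Some signals may be \emph{blocked}, meaning that an institution receiving one cannot adopt. An operational failure or a prohibitive cost would have this effect. An \emph{$\varepsilon$-perturbation} is an information structure in which the probability that anyone is blocked is at most $\varepsilon$. Until Section~\ref{sec:uncertain}, the state does not affect $v$. All spaces are standard Borel and all functions are measurable.

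\paragraph{Side payments.}
We describe an agreement by its final payoffs, including transfers.

\begin{definition}[Private arrangement]
\label{def:arrangement}
A private arrangement gives each institution an action set $Z_i$, an adoption indicator $a_i:Z_i\to\{0,1\}$, and a payoff $u_i(z,\omega)$. With $S(z)=\{i:a_i(z_i)=1\}$, it satisfies:
\begin{enumerate}
\item \emph{No deficit:} $\sum_{i}u_i(z,\omega)\leq v(S(z))$ for all $z$ and $\omega$.
\item \emph{Voluntary participation:} each $i$ has an action $o_i$ with $a_i(o_i)=0$ and $u_i(o_i,z_{-i},\omega)\geq0$ for all $z_{-i}$ and $\omega$.
\end{enumerate}
\end{definition}

An action can include a report, a choice between senior and junior claims, or a plan for later bargaining. Institutions that do not adopt may still make bets. Payments may depend on the state, and money may be burned. Adoption, however, depends on the institution's own action alone. This excludes communication between the arrival of signals and adoption, as well as pledges that are cancelled at no cost when too few others join.

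A strategy maps each signal to a distribution over actions, using only nonadopting actions at blocked signals. An \emph{equilibrium} is a strategy profile with integrable payoffs from which no institution gains in expectation by deviating. We also write $S$ for the random set of adopters.

\begin{definition}[Protection and unraveling]
\label{def:protection}
A private arrangement with state-independent payoffs \emph{protects} a family of sets if there is $K<\infty$ such that, for every $\varepsilon>0$ and every $\varepsilon$-perturbation, some equilibrium places $S$ in that family with probability at least $1-K\varepsilon$.

Adoption \emph{unravels} if, for every $\varepsilon>0$, there is an $\varepsilon$-perturbation in which $S=\varnothing$ almost surely in every equilibrium of every private arrangement.
\end{definition}

Unraveling is much stronger than a failure of protection. Protection asks one arrangement to work without knowledge of the information structure. Unraveling says that even a designer who knows that structure cannot induce adoption with positive probability.

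\section{Private arrangements and run-off value}
\label{sec:general}

For $p\in[0,1]^n$, let $\bar v(p)$ be expected surplus when each $i$ adopts independently with probability $p_i$. Give institution $i$ a mean \emph{lifetime} $\ell_i\geq0$, and suppose that institutions leave at independent exponential times with these means. The \emph{run-off value} is
\begin{equation}
 R(\ell)=\int_0^\infty \bar v\bigl(e^{-t/\ell_1},\ldots,e^{-t/\ell_n}\bigr)\dd t,
 \label{eq:runoff}
\end{equation}
where $e^{-t/0}=0$. The lifetimes are only a device for computing this number, since the game itself is static. The function $R$ is continuous and homogeneous of degree one. Define
\begin{equation}
 \rho(v)=\max\Bigl\{R(\ell):\ell\geq0,\ \sum_i\ell_i=1\Bigr\}.
 \label{eq:rho}
\end{equation}

Each strictly positive vector $\ell$ also defines a way to share surplus. Write $v(S)=\sum_{\varnothing\ne T\subseteq S}\Delta_T$, which determines the dividends $\Delta_T$ uniquely. The run-off value of the members of $S$ alone is
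\begin{equation}
 \Psi_\ell(S)=\sum_{\varnothing\ne T\subseteq S}\frac{\Delta_T}{\sum_{j\in T}1/\ell_j}.
 \label{eq:psi}
\end{equation}
This is the weighted potential of \citet{HartMasColell1989}, with weights $1/\ell_i$. Under the \emph{weighted Shapley rule}, an institution chooses only whether to adopt. Nonadopters receive zero, and an adopter receives
\begin{equation}
 u_i(S)=\frac{\Psi_\ell(S)-\Psi_\ell(S\setminus\{i\})}{\ell_i}
 =\sum_{T:\,i\in T\subseteq S}\frac{1/\ell_i}{\sum_{j\in T}1/\ell_j}\,\Delta_T.
 \label{eq:shapley}
\end{equation}
These payoffs sum to $v(S)$, so the rule is a private arrangement.

\begin{theorem}[The limit of side payments]
\label{thm:main}
Under Assumption~\ref{ass:surplus}:
\begin{enumerate}
\item If $\rho(v)>0$, some weighted Shapley rule protects the family of sets with strictly positive surplus.
\item If $\rho(v)<0$, adoption unravels.
\end{enumerate}
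\end{theorem}

The theorem makes no claim at $\rho(v)=0$. Part (i) concerns the existence of a good equilibrium, and nonadoption may remain an equilibrium as well.

Efficiency requires only that some network be profitable. Protection requires that the profits of large networks cover the losses of small ones during a run-off. For an example, suppose that a benefit $V>0$ is obtained only if everyone adopts, and that adoption costs $c_i>0$. Then $R(\ell)=V/\sum_i\ell_i^{-1}-\sum_ic_i\ell_i$. The project creates surplus when $V>\sum_ic_i$. By the Cauchy--Schwarz inequality, it can be protected when
\[
 \sqrt V>\sum_i\sqrt{c_i},
\]
and it unravels when the inequality is reversed.

The perturbation behind part (ii) has a state $t>0$ that measures market stress. Given $t$, signals are independent and exponential with rate $t$, and signals below one are blocked. Stress is nearly always very low, so blocking is rare. Any institution can behave a little more pessimistically than its signal warrants. It can subtract $h$ from the signal and stay out if the result is negative. Because the exponential distribution is memoryless, this secures the fraction $e^{-ht}$ of its equilibrium payoff in state $t$, whatever the arrangement. The deviation sheds losses in stressed states at little cost in calm ones. If no institution gains from it, the budget constraint implies
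\begin{equation}
 \E[t\,v(S)]\geq0.
 \label{eq:accounting}
\end{equation}
All transfers have dropped out of this inequality.

We choose a prior with density nearly proportional to $1/t$, so the left side of \eqref{eq:accounting} is approximately proportional to an unweighted integral over $t$. An institution that adopts at signals above $1/\ell_i$ is present with probability $e^{-t/\ell_i}$. For cutoff strategies, the integral is therefore the run-off value. A complicated arrangement can induce behavior that is not monotone in signals, but supermodularity of the surplus implies that the integral is maximized by cutoffs. When every run-off loses money, only nonadoption satisfies \eqref{eq:accounting}.

This information structure is a worst case, and the theorem does not say that side payments fail under most priors. Its role is to show that the weighted Shapley rules leave no room for improvement in the range of protection, other than at the boundary.

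\section{Efficiency and the side-payment threshold}
\label{sec:market}

We now specialize to the finite market of \citet{DongWu2026}. A claim of quality $b>0$ gives each adopter a benefit $b/n$ for every other adopter. Costs are $c_i=Q(i/(n+1))$, where $Q=F^{-1}$ is the quantile function of a cost distribution. Surplus is
\begin{equation}
 v_b(S)=\frac bn|S|(|S|-1)-\sum_{i\in S}c_i,
 \label{eq:market}
\end{equation}
which satisfies Assumption~\ref{ass:surplus}. We keep their restriction on costs.

\begin{assumption}[Single-peaked cost density]
\label{ass:costs}
$F$ has a density $f$ on $[0,\infty)$ that is continuous, with $f(0)=0$. On $(0,\infty)$ it is positive and continuously differentiable, with $f'>0$ below a mode $c_m>0$ and $f'<0$ above it.
\end{assumption}

Let $\Ccal(A)=\int_0^AQ(u)\dd u$ be the cost of the cheapest share $A$ of a large market. \citet[Theorems 1--3 and Section 5.2]{DongWu2026} identify three thresholds:
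\begin{equation}
 b_w=\min_{0<A<1}\frac{\Ccal(A)}{A^2},\qquad
 b_f=\min_{0<A<1}\frac{Q(A)}{A},\qquad
 b_p=2b_w.
 \label{eq:old}
\end{equation}
Some network creates surplus above $b_w$. Without transfers, a positive equilibrium exists from $b_f$ onward, and logit revisions select it above $b_p$. They prove that $b_w<b_f<b_p$, and that the first minimum is attained at a share $A_p\in(0,1)$ with $Q(A_p)=b_pA_p$.

\subsection{Efficient adoption or none}

Let $H(r,r')=rr'/(r+r')$, with $H(0,0)=0$. The run-off value of \eqref{eq:market} is
\[
 R(\ell)=\frac bn\sum_{i\ne j}H(\ell_i,\ell_j)-\sum_ic_i\ell_i,
\]
where the first sum is over ordered pairs. Hence $\rho(v_b)$ has the sign of $b-b_s^n$, where
\begin{equation}
 b_s^n=\min_{\ell}\frac{n\sum_ic_i\ell_i}{\sum_{i\ne j}H(\ell_i,\ell_j)}.
 \label{eq:bsn}
\end{equation}
The minimum is over $\ell\geq0$ with at least two positive coordinates. It is attained because the ratio is homogeneous of degree zero and diverges at the vertices of the simplex. We call $b_s^n$ the \emph{side-payment threshold}.

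\begin{theorem}[All or nothing]
\label{thm:efficient}
Consider the market \eqref{eq:market} under Assumption~\ref{ass:costs}. If $b>b_s^n$, some weighted Shapley rule protects the family of efficient sets. If $b<b_s^n$, adoption unravels.
\end{theorem}

In this market the rule is a schedule of bilateral fees. Each institution pays its own cost. Two adopters generate a joint gain $2b/n$, of which $i$ receives the share $\ell_j/(\ell_i+\ell_j)$. Equal lifetimes give equal shares and reproduce the game without transfers. When all lifetimes equal one, $\Psi_\ell$ is the potential that \citet{DongWu2026} use for logit selection.

The difficult step is to protect a first group of users. Once such a group exists, a further institution can be given a very short lifetime. It then receives almost the whole gain from its links with that group, and so internalizes its effect on existing users. With a single-peaked cost density, institutions can be added in this way, one at a time, until the network is efficient.

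\subsection{The threshold in a large market}

Let $\mathcal L$ be the set of bounded, nonincreasing functions $\ell:[0,1]\to[0,\infty)$ that vanish near one and have a positive integral. Define
\begin{equation}
 b_s=\inf_{\ell\in\mathcal L}
 \frac{\int_0^1Q(u)\ell(u)\dd u}{\int_0^1\!\int_0^1H(\ell(u),\ell(u'))\dd u\dd u'}.
 \label{eq:bs}
\end{equation}

\begin{theorem}[Location of the threshold]
\label{thm:bounds}
Under Assumption~\ref{ass:costs}, $b_s^n\to b_s$ as $n\to\infty$, and
\begin{equation}
 \frac4\pi\,b_w\ \leq\ b_s\ <\ 2b_w=b_p.
 \label{eq:bounds}
\end{equation}
Both constants are sharp. For Weibull costs with shape $\kappa>1$, the ratio $b_s/b_w$ tends to $4/\pi$ as $\kappa\downarrow1$ and to $2$ as $\kappa\to\infty$. In this family, $b_s<b_f$ for $\kappa$ near one and $b_s>b_f$ for large $\kappa$.
\end{theorem}

Side payments work by moving gains from institutions with low costs to those with high costs. When costs are nearly identical, there is little to move, and the best arrangement does almost no better than having none. When costs are dispersed, an arrangement can protect a network at qualities where, without transfers, no positive equilibrium exists. Even then, quality must exceed the efficiency threshold by at least 27 percent.

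\subsection{Uncertain benchmark quality}
\label{sec:uncertain}

Doubts about a sovereign claim often concern its backing. Suppose now that nobody is ever blocked, and that the state is the quality $b$, drawn uniformly from $[0,\bar b]$ with $\bar b>b_s^n$. Institution $i$ observes $b+\nu\xi_i$, where $\nu>0$ and the vector $\xi$ is independent of $b$. The no-deficit condition uses $v_b$, and payments may depend on the realized $b$. A weighted Shapley rule applies fixed lifetimes to $v_b$.

\begin{theorem}[Small noise about quality]
\label{thm:global}
Maintain Assumption~\ref{ass:costs} and fix $n$ and $\delta>0$.
\begin{enumerate}
\item Suppose that the $\xi_i$ are independent with $\Prob(\xi_i>r)=\exp(-e^{r})$. There is a constant $K$, depending only on $n$, $\bar b$, and the costs, such that for $\nu\leq\delta/80$ every equilibrium of every private arrangement satisfies
\[
 \Prob\bigl(b\leq b_s^n-\delta\text{ and }S\ne\varnothing\bigr)\leq Ke^{-\delta/(2\nu)}.
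\]
\item There is a weighted Shapley rule that, for every distribution of $\xi$ and all sufficiently small $\nu$, has an equilibrium with
\[
 \Prob\bigl(b>b_s^n\text{ and }S\text{ is not efficient at }b\bigr)\leq\delta.
\]
\end{enumerate}
\end{theorem}

Part (i) is a standard global game with extreme-value errors. At a quality somewhat below $b_s^n$, every institution may be nearly certain that a network would create surplus. Their contracts may depend on true quality and may be redesigned for each level of noise. The probability of adoption at such qualities still vanishes exponentially as their information improves.

\section{Debt corridors and public support}
\label{sec:policy}

As in \citet{DongWu2026}, let quality be a continuous function $b(x)$ of the debt stock $x>0$. It rises strictly to a peak as the market deepens, falls strictly afterward as backing is diluted, and tends to zero at both ends. Write $\Xcal(\tau)=\{x:b(x)\geq\tau\}$, so that $\Xcal(b_p)$ is their coordination corridor. Their matching transfer, financed from outside, pays each adopter $\lambda$ times its network benefit. It raises the amount that institutions can share to $v_{(1+\lambda)b}$.

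\begin{corollary}[The self-financing corridor]
\label{cor:corridor}
Suppose that Assumption~\ref{ass:costs} holds and peak quality exceeds $b_p$. Then $\Xcal(b_p)\subsetneq\Xcal(b_s)\subsetneq\Xcal(b_w)$. Fix $x$ and $\lambda\geq0$, and let $b=b(x)$. For all sufficiently large $n$:
\begin{enumerate}
\item If $b>b_s$, efficient adoption can be protected without outside funds.
\item If $b_w<b<b_s$, adoption unravels without outside funds, although maximal surplus per institution is bounded away from zero.
\item With a matching transfer, adoption unravels if $(1+\lambda)b<b_s$, and the family of nonempty sets can be protected if $(1+\lambda)b>b_s$.
\end{enumerate}
\end{corollary}

In the interior of $\Xcal(b_s)$, the adoption externality does not by itself call for a subsidy, because fees among users can correct it. Outside that corridor, the matching rate must be at least $b_s/b-1$, even if users make the best possible use of the funds. As quality falls toward $b_w$, this rate approaches a limit of at least $4/\pi-1$.

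\paragraph{Insurers and guarantors.}
Adding finitely many private insurers does not prevent unraveling if they too receive signals and may then decline to take part. They can be treated as further institutions with no adopting action, with surplus extended as $v(S\cap N)-|S\setminus N|$. This function is supermodular and its value of $\rho$ is negative whenever $\rho(v)$ is. Theorem~\ref{thm:main}(ii) therefore applies to the enlarged group, however much capital the insurers have.

A guarantor that is bound before signals arrive is different, as in \citet{DybvigSpatt1983}. Let $S^e$ be efficient with $v(S^e)>0$. The guarantor can promise each member a net payoff of $v(S^e)/(2n)$ for adopting, make adoption unprofitable for the others, and keep the residual. Every unblocked member then adopts. The residual is at least $v(S^e)/2$ when nobody is blocked and is bounded otherwise, so the guarantee earns an expected profit for small $\varepsilon$. What users lack between $b_w$ and $b_s$ is a party committed to bearing losses in rare states. A government is a natural candidate, although any party able to make that commitment would serve.

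\section{Conclusion}
\label{sec:conclusion}

Side payments extend private coordination, and the run-off value determines how far. When some run-off is profitable, a weighted Shapley rule protects a network against small doubts. When every run-off loses money, a small perturbation defeats every voluntary arrangement that avoids deficits. In the benchmark market with single-peaked costs, the first case delivers full efficiency. In a large market, the second case always includes a range of debt levels at which the benchmark would be valuable.

For a general supermodular surplus, we have determined when some network can be protected, but not the largest surplus that can be protected. We have also taken adoption decisions to be simultaneous. The results suggest that a new issuer below the threshold must rely on outside funds, advance commitments, or a way for users to coordinate after their information arrives.

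\newpage
\appendix
\section{Proofs}
\label{app:proofs}

For a profile $\sigma$ of functions $\sigma_i:(0,\infty)\to[0,1]$, define
\begin{equation}
 p_i^\sigma(t)=\int_0^\infty te^{-ty}\sigma_i(y)\dd y,\qquad t>0.
 \label{eq:p}
\end{equation}
Suppose that signals are independent and exponential with rate $t$, and that $i$ adopts with probability $\sigma_i(y_i)$. Adoption decisions are then independent with probabilities $p_i^\sigma(t)$, and expected surplus is $\bar v(p^\sigma(t))$. With $L=\max_S|v(S)|$, the condition $v(\varnothing)=0$ gives
\begin{equation}
 |\bar v(p)|\leq L\sum_ip_i.
 \label{eq:linear}
\end{equation}

\subsection{Exponential signals and unraveling}

\begin{lemma}[Stress-weighted surplus]
\label{lem:accounting}
Let the state be a bounded random variable $t>0$. Given $t$, let the signals be independent and exponential with rate $t$. Suppose that either no signal is blocked or exactly the signals below one are blocked. Let surplus $v(S;t)$ be bounded. Then every equilibrium of every private arrangement satisfies $\E[t\,v(S;t)]\geq0$.
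\end{lemma}

\begin{proof}
Let $u_i$ denote the random equilibrium payoff, and fix $h>0$. Consider the following deviation by $i$. If $y_i\leq h$, it plays $o_i$. Otherwise it plays as its equilibrium strategy prescribes at $y_i-h$. The deviation is feasible, because $y_i-h$ is blocked whenever $y_i$ is.

Given $t$, the event $\{y_i>h\}$ has probability $e^{-ht}$. Conditional on $t$ and this event, $(y_i-h,y_{-i})$ has the same distribution as $(y_i,y_{-i})$ has given $t$. The action profile therefore has its equilibrium distribution given $t$. On the complementary event, the payoff is nonnegative. The deviation thus yields at least $\E[e^{-ht}u_i]$, and equilibrium requires
\[
 \E[(1-e^{-ht})u_i]\geq0.
\]
Sum over $i$. Since $1-e^{-ht}\geq0$, the no-deficit condition gives $\E[(1-e^{-ht})v(S;t)]\geq0$. Divide by $h$ and let $h\downarrow0$. Dominated convergence applies because $0\leq(1-e^{-ht})/h\leq t$.
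\end{proof}

Let $\Sigma$ be the set of profiles $\sigma$ that vanish on $(0,1)$.

\begin{lemma}[Cutoffs are the most favorable case]
\label{lem:cutoff}
Let $v$ satisfy Assumption~\ref{ass:surplus} and let $\alpha\in[0,1]$. The functional
\[
 J(\sigma)=\int_0^\infty t^\alpha\,\bar v(p^\sigma(t))\dd t
\]
attains its maximum over $\Sigma$ at a profile $\sigma_i(y)=\one\{y>1/\ell_i\}$ with $\ell\in[0,1]^n$. For this profile, $p_i^\sigma(t)=e^{-t/\ell_i}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a pure maximizer exists.}
The set $\Sigma$ is sequentially compact for weak$^*$ convergence in $L^\infty$. Such convergence implies pointwise convergence of each $p_i^\sigma$. Since $p_i^\sigma(t)\leq e^{-t}$ on $\Sigma$, \eqref{eq:linear} and dominated convergence show that $J$ is sequentially continuous. A maximizer therefore exists.

Because $\bar v$ is affine in each coordinate, fixing $\sigma_{-i}$ makes $J$ a constant plus $\int_1^\infty\sigma_i(y)g_i(y)\dd y$, where
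\[
 g_i(y)=\int_0^\infty t^{1+\alpha}e^{-ty}\,\partial_i\bar v(p^\sigma(t))\dd t.
\]
The function $g_i$ does not depend on $\sigma_i$, and it is integrable on $[1,\infty)$ because $|\partial_i\bar v|\leq2L$. Replacing $\sigma_i$ by the indicator of $\{y\geq1:g_i(y)>0\}$ does not lower $J$. Doing so for each $i$ in turn gives a maximizer made of indicators of sets $Y_i\subseteq[1,\infty)$. Call such profiles pure, and write this one as $Y=(Y_1,\ldots,Y_n)$.

\emph{Step 2: dilations can be added.}
Unions, intersections, and dilations of pure profiles are taken coordinate by coordinate. For a pure profile $Y'$,
\[
 \bar v(p^{Y'}(t))=\E\bigl[v(\{i:y_i\in Y_i'\})\mid t\bigr].
\]
Applying Assumption~\ref{ass:surplus} at each signal profile gives
\begin{equation}
 J(Y'\cup Y'')+J(Y'\cap Y'')\geq J(Y')+J(Y'').
 \label{eq:super}
\end{equation}
For $s\geq1$, a change of variables gives $p^{sY'}(t)=p^{Y'}(st)$, and hence $J(sY')=s^{-1-\alpha}J(Y')$. Dilation by $s$ maps the pure profiles in $\Sigma$ onto those contained in $[s,\infty)$. Thus $sY$ maximizes $J$ among the latter, and $J(Y'\cap sY)\leq J(sY)$ for every pure $Y'\in\Sigma$. By \eqref{eq:super},
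\[
 J(Y'\cup sY)\geq J(Y').
\]
Start from $Y'=Y$ and add the dilations by rational $s\geq1$ one at a time. Each finite union is a maximizer. By continuity of $J$, so is the full union $U=\bigcup_{s\in\mathbb Q,\,s\geq1}sY$.

\emph{Step 3: the union is a cutoff profile.}
If $Y_i$ is null, so is $U_i$, and we set $\ell_i=0$. Otherwise let $y_*\geq1$ be the essential infimum of $Y_i$. The part of $U_i$ below $y_*$ is null. Suppose that $W=(y_*,\infty)\setminus U_i$ has positive measure. Choose a Lebesgue density point $y'>y_*$ of $W$, and then a density point $y<y'$ of $Y_i$. At $s=y'/y>1$, both $sY_i$ and $W$ have density one at $y'$. Hence $sY_i\cap W\cap(0,2y')$ has positive measure. This measure is continuous in $s$, so it is positive at some rational $s>1$. That contradicts the definition of $W$. Therefore $U_i=(y_*,\infty)$ up to a null set, and we set $\ell_i=1/y_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
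\emph{Step 1: a strict bound for all strategies.}
Choose $\delta>0$ with $\rho(v)+\delta<0$, and let $v^\delta(S)=v(S)+\delta|S|$. This function satisfies Assumption~\ref{ass:surplus}. Consider
\[
 \int_0^\infty t^\alpha\,\bar v^\delta\bigl(e^{-t/\ell_1},\ldots,e^{-t/\ell_n}\bigr)\dd t.
\]
By dominated convergence, it is jointly continuous in $\alpha\in[0,1]$ and $\ell$ in the simplex. At $\alpha=0$ it equals $R(\ell)+\delta<0$ there. It is therefore negative on the simplex for all $\alpha$ up to some $\alpha_0\in(0,1]$. It is homogeneous of degree $1+\alpha$ in $\ell$, so for these $\alpha$ it is nonpositive at every $\ell\geq0$. Lemma~\ref{lem:cutoff}, applied to $v^\delta$, now gives
\begin{equation}
 \int_0^\infty t^\alpha\bar v(p^\sigma(t))\dd t\leq-\delta I(\sigma),
 \qquad I(\sigma)=\sum_i\int_0^\infty t^\alpha p_i^\sigma(t)\dd t,
 \label{eq:strict}
\end{equation}
for all $\sigma\in\Sigma$ and $\alpha\leq\alpha_0$.

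\emph{Step 2: truncation.}
Equation \eqref{eq:p} implies that, for $\beta\geq0$,
\[
 \int_0^\infty t^\beta p_i^\sigma(t)\dd t=\Gamma(2+\beta)\int_1^\infty\sigma_i(y)y^{-2-\beta}\dd y.
\]
Comparing $\beta=1+\alpha$ with $\beta=\alpha$ shows that, for any $\bar t>0$,
\[
 \int_{\bar t}^\infty t^\alpha p_i^\sigma(t)\dd t
 \leq\frac1{\bar t}\int_0^\infty t^{1+\alpha}p_i^\sigma(t)\dd t
 \leq\frac3{\bar t}\int_0^\infty t^\alpha p_i^\sigma(t)\dd t.
\]
Set $\bar t=6L/\delta$. Combining this bound with \eqref{eq:linear} and \eqref{eq:strict} yields
\begin{equation}
 \int_0^{\bar t}t^\alpha\bar v(p^\sigma(t))\dd t\leq-\frac\delta2I(\sigma).
 \label{eq:truncated}
\end{equation}

\emph{Step 3: the perturbation.}
Given $\varepsilon>0$, let $\alpha=\min\{\alpha_0,\varepsilon/(n\bar t)\}$. Draw the state $t$ from the density $\alpha t^{\alpha-1}/\bar t^{\,\alpha}$ on $(0,\bar t)$. Given $t$, draw independent exponential signals with rate $t$, and block those below one. The probability that someone is blocked is at most
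\[
 n\,\E[1-e^{-t}]\leq n\,\E[t]\leq n\alpha\bar t\leq\varepsilon.
\]
Take any equilibrium of any private arrangement, and let $\sigma_i(y)$ be the probability that $i$ adopts at signal $y$. Then $\sigma\in\Sigma$, and Lemma~\ref{lem:accounting} gives
\[
 0\leq\E[t\,v(S)]=\frac{\alpha}{\bar t^{\,\alpha}}\int_0^{\bar t}t^\alpha\bar v(p^\sigma(t))\dd t.
\]
By \eqref{eq:truncated}, $I(\sigma)=0$. Each $\sigma_i$ thus vanishes almost everywhere, and $S=\varnothing$ almost surely.
\end{proof}

\subsection{Weighted Shapley rules and protection}

Fix a strictly positive $\ell$. Let $N_t$ contain each $i$ independently with probability $e^{-t/\ell_i}$. Integrating the dividend expansion term by term shows that
\begin{equation}
 \Psi_\ell(S)=\int_0^\infty\E[v(S\cap N_t)]\dd t.
 \label{eq:psiintegral}
\end{equation}
Hence $\Psi_\ell$ is supermodular and $\Psi_\ell(N)=R(\ell)$. By \eqref{eq:shapley}, an adopter's payoff is nondecreasing in the set of adopters. The next lemma adapts the argument of \citet{Ui2001} to general signal spaces.

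\begin{lemma}[Potential improvement]
\label{lem:ascent}
Consider any information structure. Let surplus be bounded and satisfy Assumption~\ref{ass:surplus} in each state. Under the weighted Shapley rule with lifetimes $\ell$, every pure strategy profile has expected potential $\E[\Psi_\ell(S)]$ no greater than that of some pure equilibrium.
\end{lemma}

\begin{proof}
Fix regular conditional distributions given each signal. Define the gain of $i$ at $y_i$ as
\[
 \E\bigl[\Psi_\ell(S\cup\{i\})-\Psi_\ell(S\setminus\{i\})\mid y_i\bigr].
\]
It is $\ell_i$ times the interim payoff from adoption. It is nondecreasing in the others' strategies and continuous under their pointwise limits.

Starting from the given profile, visit the institutions in rotation. At each visit, switch to nonadoption at all signals with a negative gain. Each step weakly raises expected potential, and the profiles decrease to a limit. A signal that adopts in the limit had a nonnegative gain at every visit, and so has one in the limit.

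From that limit, visit the institutions in rotation again. Now switch to adoption at all unblocked signals with a positive gain. Each step weakly raises expected potential, and the profiles increase to a limit. There, every adopting signal has a nonnegative gain by monotonicity. Every unblocked signal that does not adopt had a nonpositive gain at each visit, and so has one in the limit. The final profile is an equilibrium. Bounded convergence preserves the comparison of expected potentials at both limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By continuity, there is a strictly positive $\ell$ with $\Psi_\ell(N)=R(\ell)>0$. We first show that any such rule protects the maximizers of $\Psi_\ell$.

Fix one maximizer. In an $\varepsilon$-perturbation, let its members adopt whenever they are unblocked, and let everyone else stay out. Expected potential is at least
\[
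 \max\Psi_\ell-\varepsilon(\max\Psi_\ell-\min\Psi_\ell).
\]
Lemma~\ref{lem:ascent} gives an equilibrium that does at least as well. Let $\gamma>0$ be the difference between the two largest distinct values of $\Psi_\ell$. By Markov's inequality, $S$ fails to maximize $\Psi_\ell$ in this equilibrium with probability at most $\varepsilon(\max\Psi_\ell-\min\Psi_\ell)/\gamma$.

It remains to show that each maximizer $S$ has $v(S)>0$. By \eqref{eq:shapley}, $u_i(S)\geq0$ for all $i\in S$. If $v(S)\leq0$, all these payoffs are zero. Monotonicity then gives $u_i(T)\leq0$ whenever $i\in T\subseteq S$. Adding the members of $S$ one at a time yields $\Psi_\ell(S)\leq0$, which contradicts $\Psi_\ell(S)\geq\Psi_\ell(N)>0$.
\end{proof}

\subsection{Efficiency in the benchmark market}

Write $[k]=\{1,\ldots,k\}$ and
\[
 D_k(b)=v_b([k])-v_b([k-1])=\frac{2b(k-1)}n-c_k.
\]
In this market,
\begin{equation}
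 \Psi_\ell(S;b)=\frac bn\sum_{i,j\in S,\ i\ne j}H(\ell_i,\ell_j)-\sum_{i\in S}c_i\ell_i.
 \label{eq:psimarket}
\end{equation}

\begin{lemma}[Efficient lifetimes]
\label{lem:efficient}
Maintain Assumption~\ref{ass:costs}. Let $\Bcal\subset(b_s^n,\infty)$ be either a single point or a nonempty compact set on which no $D_k$ vanishes. There is a strictly positive $\ell$ such that, for every $b\in\Bcal$, the maximum of $\Psi_\ell(\cdot;b)$ is positive and all its maximizers are efficient at $b$.
\end{lemma}

\begin{proof}
Call a nonempty set $S$ \emph{anchored} at $b$ if $\Psi_\ell(S;b)>\Psi_\ell(T;b)$ for every proper subset $T$. This property involves only the lifetimes of members of $S$. By \eqref{eq:psimarket}, it is preserved when $b$ rises or members' costs fall.

\emph{Step 1: choice of lifetimes.}
At $b=\min\Bcal$, some strictly positive vector gives $\Psi_\ell(N;b)>0$. A minimal maximizer of this potential is nonempty and anchored. Let $k_0$ be its size, and assign its lifetimes, in order of cost, to institutions $1,\ldots,k_0$. Each cost weakly falls, so $[k_0]$ is anchored throughout $\Bcal$.

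For $k\geq k_0$, let $\Bcal_k=\{b\in\Bcal:D_j(b)>0\text{ for }k_0<j\leq k\}$. The hypothesis on $\Bcal$ makes these sets compact. We choose the remaining lifetimes successively so that $[k]$ is anchored on $\Bcal_k$. If $\Bcal_k$ is empty, take $\ell_k=1$. Otherwise let $b=\min\Bcal_k$, at which $[k-1]$ is anchored by induction. We have
\begin{equation}
 \frac{\Psi_\ell([k];b)-\Psi_\ell([k-1];b)}{\ell_k}
 =\frac{2b}n\sum_{j<k}\frac{\ell_j}{\ell_j+\ell_k}-c_k.
 \label{eq:increment}
\end{equation}
As $\ell_k\downarrow0$, this tends to $D_k(b)>0$, while $\Psi_\ell(T\cup\{k\};b)\to\Psi_\ell(T;b)$ for all $T\subseteq[k-1]$. A small $\ell_k$ therefore makes $[k]$ anchored at $b$, and hence on all of $\Bcal_k$.

\emph{Step 2: comparison with an efficient set.}
Fix $b\in\Bcal$ and suppress it. Costs are strictly increasing, so efficient sets are initial segments. Let $[m]$ be the shortest one. For any $S$, \eqref{eq:psiintegral} and supermodularity give
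\begin{equation}
 \Psi_\ell(S)-\Psi_\ell(S\cap[m])
 \leq\int_0^\infty\E\bigl[v((S\cap N_t)\cup[m])-v([m])\bigr]\dd t\leq0.
 \label{eq:compare}
\end{equation}
Taking $S=[k_0]$, which is anchored, shows that $m\geq k_0$.

\emph{Step 3: the set $[m]$ is anchored.}
Minimality of $m$ gives $D_m>0$. At $k=k_0$, the expression in \eqref{eq:increment} is positive and at most $D_{k_0}$, so $D_{k_0}>0$. The sign of $D_k$ is that of $\phi(k-1)$, where
\[
 \phi(r)=F(2br/n)-\frac{r+1}{n+1},\qquad \phi(0)<0.
\]
Suppose that $D_j\leq0$ for some $k_0<j<m$. By the mean value theorem, $\phi'$ would then be positive, negative, and positive at three successive points. This is impossible because $f$ is single-peaked. Thus $b\in\Bcal_m$, and $[m]$ is anchored. In particular, $\Psi_\ell([m])>0$.

\emph{Step 4: all maximizers are efficient.}
Let $S$ maximize $\Psi_\ell$. By \eqref{eq:compare}, so does $S\cap[m]$, and anchoring forces $S\supseteq[m]$. The integral in \eqref{eq:compare} must also vanish. The expression in brackets is never positive, and $N_t=N$ has positive probability at every $t$. Hence $v(S)=v([m])$.
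\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
For $b>b_s^n$, apply Lemma~\ref{lem:efficient} with $\Bcal=\{b\}$. The potential is nonconstant, so the argument in the proof of Theorem~\ref{thm:main}(i) shows that the rule protects its maximizers. These sets are efficient. For $b<b_s^n$, we have $\rho(v_b)<0$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\subsection{The large-market threshold}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Write $\mathcal H(\ell)$ for the denominator in \eqref{eq:bs}.

\emph{Step 1: convergence.}
For $\ell\in\mathcal L$, substitute $\ell_i=\ell(i/(n+1))$ in \eqref{eq:bsn} and divide numerator and denominator by $n^2$. Both integrands in \eqref{eq:bs} are bounded and continuous almost everywhere, so the Riemann sums converge. Thus $\limsup b_s^n\leq b_s$.

Conversely, take a minimizer in \eqref{eq:bsn}. Sorting it in nonincreasing order preserves the denominator and cannot raise the numerator. Define $\ell(u)=\ell_i$ on $[\frac{i-1}{n+1},\frac i{n+1})$, and $\ell(u)=0$ for $u\geq\frac n{n+1}$. Then $\ell\in\mathcal L$ and
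\[
 \int_0^1Q\ell\leq\frac{\sum_ic_i\ell_i}{n+1},\qquad
 \mathcal H(\ell)\geq\frac{\sum_{i\ne j}H(\ell_i,\ell_j)}{(n+1)^2}.
\]
Hence $b_s\leq(1+1/n)b_s^n$, and convergence follows.

\emph{Step 2: the upper bound.}
Since $Q(A_p)=b_pA_p$, there is $A'\in(A_p,1)$ with $Q(A')<2b_pA_p$. Let $\ell$ equal one on $[0,A_p)$, equal $\eta\in(0,1)$ on $[A_p,A')$, and vanish elsewhere. Then
\[
 b_p\mathcal H(\ell)-\int_0^1Q\ell
 \geq\Bigl[\frac{b_p}2A_p^2-\Ccal(A_p)\Bigr]
 +\eta(A'-A_p)\Bigl[\frac{2b_pA_p}{1+\eta}-Q(A')\Bigr].
\]
The first bracket is zero, and the second is positive for small $\eta$. Therefore $b_s<b_p$.

\emph{Step 3: the lower bound.}
For $\ell\in\mathcal L$, let $A(r)$ be the length of the interval $\{u:\ell(u)>r\}$. Integrating over these level sets gives
\begin{equation}
 \int_0^1Q\ell=\int_0^\infty\Ccal(A(r))\dd r\geq b_w\int_0^\infty A(r)^2\dd r.
 \label{eq:layers}
\end{equation}
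The function $H$ vanishes on the axes and has cross derivative $\chi(r,r')=2rr'/(r+r')^3$. Thus
\[
 \mathcal H(\ell)=\int_0^\infty\!\!\int_0^\infty\chi(r,r')A(r)A(r')\dd r\dd r'.
\]
We bound this by the classical method for homogeneous kernels \citep[Chapter IX]{HardyLittlewoodPolya1952}. For every $r>0$,
\[
 \int_0^\infty\chi(r,r')\sqrt{r/r'}\dd r'
 =\int_0^\infty\frac{2\sqrt s}{(1+s)^3}\dd s
 =\frac{2\,\Gamma(3/2)^2}{\Gamma(3)}=\frac\pi4.
\]
Also $2A(r)A(r')\leq A(r)^2\sqrt{r/r'}+A(r')^2\sqrt{r'/r}$. By symmetry of $\chi$,
\[
 \mathcal H(\ell)\leq\frac\pi4\int_0^\infty A(r)^2\dd r.
\]
Together with \eqref{eq:layers}, this proves $b_s\geq4b_w/\pi$.

\emph{Step 4: sharpness of $4/\pi$.}
All thresholds are proportional to the scale of costs, so take the Weibull scale to be one. For $\kappa>1$, Assumption~\ref{ass:costs} holds, and
\[
 Q_\kappa(u)=(-\log(1-u))^{1/\kappa}\geq u^{1/\kappa}\geq u.
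\]
Hence $b_w\geq1/2$ and $b_f\geq1$. Fix $A_0\in(0,1)$ and $M>1$, and let
\[
 \ell(u)=\min\{M,(A_0/u)^2\}\,\one\{u<A_0\}.
\]
Then $A(r)=A_0\min\{1,r^{-1/2}\}$ for $r<M$, and $A(r)=0$ otherwise. It follows that
\[
 \int_0^1u\,\ell(u)\dd u=\frac12\int_0^\infty A(r)^2\dd r=\frac{A_0^2}2(1+\log M).
\]
Restricting the double integral to $[1,M]^2$ and substituting $r'=sr$ gives
\[
 \mathcal H(\ell)\geq A_0^2\int_0^\infty\frac{2\sqrt s}{(1+s)^3}\,\bigl(\log M-|\log s|\bigr)_+\dd s.
\]
By dominated convergence, the right side divided by $A_0^2\log M$ tends to $\pi/4$ as $M\to\infty$. As $\kappa\downarrow1$, $Q_\kappa$ converges boundedly on $[0,A_0]$ to $-\log(1-u)\leq u/(1-A_0)$. Use this $\ell$ in \eqref{eq:bs}, and let $\kappa\downarrow1$, then $M\to\infty$, then $A_0\downarrow0$. We obtain $\limsup_{\kappa\downarrow1}b_s\leq2/\pi$. With Step 3, this shows that $b_s/b_w\to4/\pi$. It also shows that $b_s<1\leq b_f$ for $\kappa$ near one.

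\emph{Step 5: sharpness of $2$.}
The inequality $H(r,r')\leq\frac12\sqrt{rr'}$ and Cauchy--Schwarz give
\[
 \mathcal H(\ell)\leq\frac12\Bigl(\int_0^1\sqrt\ell\Bigr)^2
 \leq\frac12\int_0^1Q_\kappa\ell\int_0^1\frac1{Q_\kappa}
 \leq\frac{\kappa}{2(\kappa-1)}\int_0^1Q_\kappa\ell.
\]
Thus $b_s\geq2(1-1/\kappa)$. For each $A\in(0,1)$, we have $b_w<b_f\leq Q_\kappa(A)/A$, and the last term tends to $1/A$ as $\kappa\to\infty$. Hence $\limsup_{\kappa\to\infty}b_f\leq1$. With Step 2, this shows that $b_s/b_w\to2$, and that $b_s>b_f$ for large $\kappa$.
\end{proof}

\subsection{Uncertain quality}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
Write $b^*=b_s^n$. We may assume $\delta<b^*$, since otherwise the event has probability zero.

\emph{Step 1: the equilibrium inequality.}
Let $t=e^{-b/\nu}$, so that $b=b(t)=\nu\log(1/t)$. The density of $t$ is $\nu/(\bar bt)$ on $[\underline t,1]$, where $\underline t=e^{-\bar b/\nu}$. Relabel each signal as
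\[
 y_i=\exp\{(b+\nu\xi_i)/\nu\}=e^{\xi_i}/t.
\]
Given $t$, these signals are independent and exponential with rate $t$. Fix an equilibrium with adoption probabilities $\sigma_i(y_i)$. For all $t>0$, define
\[
 G(t)=\frac1n\sum_{i\ne j}p_i^\sigma(t)p_j^\sigma(t),\qquad
 C(t)=\sum_ic_ip_i^\sigma(t).
\]
Lemma~\ref{lem:accounting} gives
\begin{equation}
 \int_{\underline t}^1C(t)\dd t\leq\int_{\underline t}^1b(t)G(t)\dd t.
 \label{eq:gg1}
\end{equation}

\emph{Step 2: an opposing inequality.}
The shifted profile $\sigma_i(y-2)\one\{y>2\}$ belongs to $\Sigma$ and has adoption probabilities $e^{-2t}p_i^\sigma(t)$. At quality $b^*$, every run-off value is nonpositive. Lemma~\ref{lem:cutoff} with $\alpha=0$ therefore yields
\[
 b^*\int_0^\infty e^{-4t}G(t)\dd t\leq\int_0^\infty e^{-2t}C(t)\dd t.
\]
By \eqref{eq:p}, $C(t)/t$ is nonincreasing. The function $\one\{t\leq1\}-e^{-2t}$ is positive below one and negative above it. Hence
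\[
 \int_0^\infty\bigl(\one\{t\leq1\}-e^{-2t}\bigr)C(t)\dd t
 \geq C(1)\int_0^\infty\bigl(\one\{t\leq1\}-e^{-2t}\bigr)t\dd t=\frac{C(1)}4\geq0.
\]
Combining the two displays,
\begin{equation}
 b^*\int_0^1e^{-4t}G(t)\dd t\leq\int_0^1C(t)\dd t.
 \label{eq:gg2}
\end{equation}

\emph{Step 3: the probability bound.}
Let $t_0=e^{-(b^*-\delta/2)/\nu}>\underline t$. On $(0,1]$, we have $e^{4t}\leq1+(e^4-1)t$ and $t\,b(t)\leq\nu/e$. For $t\in[t_0,1]$ and $\nu\leq\delta/80$, it follows that
\[
 b(t)e^{4t}\leq b^*-\frac\delta2+20\nu\leq b^*-\frac\delta4.
\]
Let $M=\sum_ic_i+n\bar b$. Split the right side of \eqref{eq:gg1} at $t_0$, and use $C\leq\sum_ic_i$, $G\leq n$, and \eqref{eq:gg2}. This gives
\[
 \int_0^1C\leq Mt_0+\Bigl(b^*-\frac\delta4\Bigr)\int_{t_0}^1e^{-4t}G
 \leq Mt_0+\Bigl(1-\frac{\delta}{4b^*}\Bigr)\int_0^1C.
\]
Therefore $\int_0^1C\leq4b^*Mt_0/\delta$. Let $t_1=e^{-(b^*-\delta)/\nu}$. Since $c_1$ is the lowest cost,
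\[
 \Prob(b\leq b^*-\delta,\ S\ne\varnothing)
 \leq\frac\nu{\bar b}\int_{t_1}^1\frac{\sum_ip_i^\sigma(t)}t\dd t
 \leq\frac{4\nu b^*M}{\bar b\,c_1\delta}\,\frac{t_0}{t_1}
 \leq\frac M{c_1}e^{-\delta/(2\nu)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii)]
Each $D_k$ has at most one zero. Choose a nonempty compact set $\Bcal\subset(b_s^n,\bar b]$ that avoids these zeros and satisfies $\Prob(b>b_s^n,\ b\notin\Bcal)\leq\delta/2$. Take $\ell$ from Lemma~\ref{lem:efficient}.

For every real $b$, let $S^*(b)$ maximize \eqref{eq:psimarket}, with ties broken by a fixed order. The potential is affine in $b$, so $S^*$ is locally constant outside a finite set. Let $i$ adopt exactly when $i\in S^*(b+\nu\xi_i)$. As $\nu\downarrow0$, the set of adopters equals $S^*(b)$ with probability tending to one. Lemma~\ref{lem:ascent} then gives equilibria in which
\[
 \zeta_\nu=\E\bigl[\Psi_\ell(S^*(b);b)-\Psi_\ell(S;b)\bigr]\longrightarrow0.
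\]
For $b\in\Bcal$, let $\gamma(b)$ be the smallest shortfall from maximal potential among inefficient sets. It is positive by Lemma~\ref{lem:efficient}. For any $\eta>0$,
\[
 \Prob(b\in\Bcal,\ S\text{ inefficient})\leq\Prob(b\in\Bcal,\ \gamma(b)\leq\eta)+\zeta_\nu/\eta.
\]
Choose $\eta$ so that the first term is at most $\delta/4$. The second is at most $\delta/4$ for all small $\nu$.
\end{proof}

\subsection{Debt corridors}

\begin{proof}[Proof of Corollary~\ref{cor:corridor}]
Theorem~\ref{thm:bounds} gives $b_w<b_s<b_p$. Quality takes every value between zero and its peak, so the inclusions are strict. Since $b_s^n\to b_s$, each strict comparison with $b_s$ holds with $b_s^n$ for large $n$. The claims about protection and unraveling follow from Theorem~\ref{thm:efficient} at qualities $b$ and $(1+\lambda)b$. Above the threshold the protected sets are nonempty, by Theorem~\ref{thm:main}(i). Finally, if $b>b_w$, the surplus per institution from the $\lfloor nA_p\rfloor$ lowest-cost adopters converges to $bA_p^2-\Ccal(A_p)=(b-b_w)A_p^2>0$.
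\end{proof}

\end{document}
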